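\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\len}{\mathrm{len}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1.}~}

\title{\bf Conformal Sensitivity Analysis with an Unknown Propensity Score:\\
Finite-Sample Double Robustness at the Optimal Price}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conformal sensitivity analysis gives predictive intervals for individual
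treatment effects under bounded unmeasured confounding. Its finite-sample
guarantee requires the propensity score, which an observational study does not
supply. With an estimated score, the guarantee loses a term of the order of the
estimation error. This paper restores the guarantee at a price that is typically
the \emph{square} of that error. Our method wraps any two online regression
algorithms, one for the treatment and one for the outcome. If either has regret
$D$ against its true target, the coverage is at least $1-\alpha$ at every sample
size $n$, and the price in coverage is $O((D+\log n)/n)$. The other algorithm may
be arbitrarily wrong, and the analyst need not know which one is right. For a
sparse logistic propensity score with unrestricted outcomes, the price is of order
$s\log(pn)/n$. We prove matching lower bounds on the length of every valid
predictive set, at every confounding strength. We also show that a fixed score
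calibrated with weights learned from covariates and treatments alone must pay the
square root of the optimal price.
\end{abstract}

\section{Introduction}

A patient is offered surgery and asks what it would do for him. The evidence is a
hospital registry. The surgeons chose whom to operate on, partly for reasons that
were never recorded. Nobody knows exactly how they weighed the recorded reasons
either. An honest interval for this patient's individual treatment effect (ITE)
must allow for both kinds of ignorance.

Conformal sensitivity analysis (CSA), due to Yin et al.~\cite{yin} and Jin et
al.~\cite{jin}, handles the first kind. It bounds unmeasured confounding by a
parameter $\Gamma$ and guarantees coverage $1-\alpha$ when the propensity score $e$
is known. The second kind enters as an error term. With an estimate $\hat e$, the
guarantee of \cite[Lemma 3]{yin} for the treated outcome is $1-\alpha-\Delta$, where
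$\Delta$ is proportional to $\Gamma\,\E|1/\hat e-1/e|$. For a model of dimension $d$,
this is of order $\sqrt{d/n}$. With a known score, conformal calibration is
accurate to order $1/n$.

The gap affects essentially every application, since a study that needs a
sensitivity analysis rarely has a known propensity score. Some assumption is needed
to close it \cite{tao}. We ask how little must be assumed, and how much a
finite-sample guarantee must then cost.

We develop doubly robust conformal sensitivity analysis (DR-CSA). It takes two
online regression algorithms, for the treatment odds and for the conditional
miscoverage. Let $D_1$ and $D_2$ be their square-loss regrets against the true
functions. Without knowing either number, DR-CSA calibrates the expected
miscoverage bound of the sensitivity analysis to its target level with error
\begin{equation}\label{eq:intro}
O\left(\frac{\min(D_1,D_2)+\log n}{n}\right).
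\end{equation}
For many standard models, $\sqrt{D_a/n}$ is the estimation error up to logarithms.
Existing doubly robust calibration pays $n^{-1/2}$ plus the \emph{product} of the
two errors \cite{yang}. The bound \eqref{eq:intro} is the \emph{square of the smaller}
error, and it has no $n^{-1/2}$ term. The constants are explicit, so a small
adjustment of the level gives finite-sample coverage whenever either model is
right. No linearity, convexity or differentiability is required of the models.

DR-CSA has two stages. The first trains copies of each algorithm on the residuals of
\emph{both} regressions, and chooses the weights so that no copy can predict those
residuals. This balances the one function that matters for the bias, namely the
unknown error of the correct model. The second stage uses a random walk to choose
between two nearby predictive bands. It turns an unbiased estimate of miscoverage
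into a band whose expected miscoverage is on target.

Two lower bounds complete the result. No valid method has a smaller price in
general, even when both models are right. And the first-order term of CSA cannot be
removed by a better estimate of the propensity score.

\subsection{Related Work}

\head{Conformal inference}
Weighted conformal prediction \cite{tibs} was applied to counterfactuals by Lei and
Cand\`es \cite{lei}, who proved a first-order bound for estimated weights and
approximate double robustness. Yang et al.~\cite{yang} and Qiu et al.~\cite{qiu}
obtain product-rate errors and asymptotic validity. Wang and Goel \cite{wanggoel}
inflate the level by the first-order error of clipped weights. Pournaderi
\cite{pour} derives limit laws for parametric weight models, and Li \cite{li} proves
finite-sample optimality for known weights. The closest finite-sample result is that
of Gibbs et al.~\cite{gibbs}. They cover every covariate shift in a $d$-dimensional
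\emph{linear} space, with slack of order $d/n$. We reach this order, up to a logarithm,
for nonlinear classes, with double robustness and under unmeasured confounding.

\head{Sensitivity analysis}
The marginal sensitivity model is due to Tan \cite{tan}. Its sharp bounds, and linear
bounds that remain valid when a quantile is misestimated, are due to Dorn and Guo
\cite{dg} and Dorn et al.~\cite{dgk}; see also \cite{jin}. Our Lemma~\ref{lem:sharp}
restates these facts for predictive sets. Yin et al.~\cite{yin} tighten CSA with
balancing constraints and leave the balancing functions to the analyst. Here the
regression algorithms generate them.

\head{Second-order bias and online learning}
For point estimation, fitting one nuisance function to cancel the error of the other
is an established idea. It has been developed for parametric models \cite{vv}, for
sparse models \cite{bwz,wangshah}, through calibration \cite{vdl}, and for generic
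classes in the partially linear model \cite{gu}. Our first stage obtains such a
cancellation from a regret bound alone. Its tools are defensive forecasting
\cite{vts}, multiaccuracy against propensity odds \cite{kim}, and reductions to online
regression \cite{garg}. The product rate is optimal when only the fitted functions are
available \cite{bkw,js}. Our bound does not contradict this, because we rerun the
algorithms on new labels. The second stage is a Bernoulli factory in the spirit of
\cite{np}. The lower bounds use mixtures of the kind found in \cite{robins09,caiguo}.

\section{Conformal Inference with an Unknown Propensity Score}

We describe the sensitivity model, the predictive rules to be calibrated, and the
assumption that replaces knowledge of the propensity score.

\subsection{Problem Setup}

Units $(X,T,Y(0),Y(1))$ are i.i.d.\ from a law $Q$, with $X\in\cX$, $T\in\{0,1\}$ and
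$Y(t)\in\cY\subset\mathbb R$. We observe $(X,T,Y)$, where $Y=Y(T)$, and call its law
$P$. Write $e_t(x)=P(T=t\mid X=x)$ and $e=e_1$. Let $P_t(\cdot\mid x)$ be the law of
$Y$ given $X=x$ and $T=t$.

\begin{assumption}[Overlap]\label{as:overlap}
For a known $\eta\in(0,1/2]$, we have $\eta\le e(x)\le1-\eta$ for all $x$.
\end{assumption}

\begin{definition}[Marginal sensitivity model]
For $\Gamma\ge1$, let $\cQ(P,\Gamma)$ be the set of laws $Q$ with observed law $P$ such
that, for $t=0,1$ and almost every $x$,
\[
\Gamma^{-1}P_t(\cdot\mid x)\le Q(Y(t)\in\cdot\mid X=x,T=1-t)\le\Gamma P_t(\cdot\mid x).
\]
\end{definition}

This is the density-ratio form used in \cite[Lemma 1]{yin}. Coverage refers to a new
unit from $Q$, and is averaged over that unit, the data and any randomization.

\subsection{Predictive Rules and Their Worst-Case Error}

A \emph{rule} gives a set $A_t(x)$ for $Y(t)$ when that outcome is factual, and a set
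$B_t(x)$ when it is counterfactual. Its number of errors on a unit is
\[
N=\one\{Y(T)\notin A_T(X)\}+\one\{Y(1-T)\notin B_{1-T}(X)\}.
\]
This notation covers the three tasks considered in \cite{yin}.
\begin{enumerate}
\item[(a)] \emph{A potential outcome, say $Y(1)$.} Take $A_1=B_1$ and $A_0=B_0=\cY$, and
report $B_1(X)$.
\item[(b)] \emph{The ITE of a unit with known $(X,T,Y)$.} Take $A_0=A_1=\cY$. Report
$B_1(X)-Y$ if $T=0$ and $Y-B_0(X)$ if $T=1$.
\item[(c)] \emph{The ITE from $X$ alone.} Take $A_t=B_t$, and report $B_1(X)-B_0(X)$.
\end{enumerate}
In (a) and (b), $N$ is the indicator of miscoverage. In (c), it is the Bonferroni
upper bound on that indicator.

Let $m_t(x)=P_t(\cY\setminus B_t(x)\mid x)$. The largest counterfactual error
probability that the model allows at $x$ is $h(m_t(x))$, where
\[
h(m)=\min_{\theta\in\{\Gamma,1/\Gamma\}}\{(1-\theta)_++\theta m\}.
\]
The minimizing slope is $\Gamma$ if $m\le1/(1+\Gamma)$, and $1/\Gamma$ otherwise. Each
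rule carries a guess $\theta_t(x)\in\{\Gamma,1/\Gamma\}$ of this slope. Define its
\emph{risk} $R$ and its \emph{slope gap} $G$ by
\begin{align*}
R&=P(Y\notin A_T(X))+\sum_t\E\big[(1-e_t)\{(1-\theta_t)_++\theta_tm_t\}\big],\\
G&=(\Gamma-\Gamma^{-1})\sum_t\E\Big[(1-e_t)\Big|m_t-\frac1{1+\Gamma}\Big|\,
\one\{\theta_t\text{ is not a minimizer}\}\Big],
\end{align*}
with all functions evaluated at $X$. The gap is zero when $\Gamma=1$. It is also zero
for the default guess $\theta_t\equiv\Gamma$ whenever $m_t\le1/(1+\Gamma)$.

We calibrate along a path of rules $j=0,\dots,K$, chosen before the calibration data
are seen. Rule $0$ never errs and has $R_0=0$. Rule $K$ reports the empty set and has
$N_K=R_K=1$. The path is \emph{nested} if the sets $B_{t,j}(x)$ decrease in $j$. The
usual example takes sublevel sets of a nonconformity score fitted on a preliminary fold.

\begin{lemma}\label{lem:sharp}
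Every $Q\in\cQ(P,\Gamma)$ satisfies $\E_QN_j\le R_j-G_j$ for all $j$. If the path is
nested, a single $Q\in\cQ(P,\Gamma)$ gives equality for all $j$.
\end{lemma}

For real $u\in[j,j+1]$, rule $u$ uses rule $j+1$ with probability $u-j$, and rule $j$
otherwise. Quantities indexed by $j$ extend to $u$ by linear interpolation.

\subsection{The Two Learners}

The calibration data consist of three folds of $n$ units each. Put
\[
\gamma=\Gamma^2/\eta,\qquad \delta=1/(30Kn),\qquad L=\log(3/\delta)=\log(90Kn).
\]
A \emph{learner} outputs a function $g_i:\cX\to[-\gamma,1+\gamma]$ before round $i$, and
then receives a pair $(X_i,y_i)$. It may use a random seed that is independent of the
three folds. The seed may include an auxiliary sample.

\begin{definition}
A learner has \emph{regret $D\ge0$ against} $f:\cX\to[0,1]$ if, with probability at
least $1-\delta$ over its seed and i.i.d.\ $X_1,\dots,X_n\sim P_X$,
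\[
\sum_{i=1}^n(g_i(X_i)-y_i)^2-\sum_{i=1}^n(f(X_i)-y_i)^2\le D
\quad\text{for all }y_1,\dots,y_n\in[-\gamma,1+\gamma].
\]
\end{definition}

For example, exponential weights over $M$ functions has regret $2(1+\gamma)^2\log M$
against each of them \cite[Chapter 3]{cbl}. The assumption below is then the
statement that the true function is on the list.

For each arm $t$ and rule $0<j<K$, the analyst supplies two learners. Their targets are
the scaled treatment odds and the conditional miscoverage,
\[
f_1=\eta(1-e_t)/e_t,\qquad f_2=m_{t,j}.
\]
Both take values in $[0,1]$.

\begin{assumption}[One good learner]\label{as:one}
For each $t$ and $0<j<K$, there is an $a\in\{1,2\}$ such that learner $a$ has regret $D$
against $f_a$.
\end{assumption}

\section{Doubly Robust Sensitivity Analysis for ITEs}

We first construct a nearly unbiased estimate of the risk of each rule. We then use
these estimates to choose a rule.

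\subsection{From the Learners to Balanced Weights}

Fix $t$ and $j$. Write $I=\one\{T=t\}$, $\ell=\one\{Y\notin B_{t,j}(X)\}$ and
$\theta=\theta_{t,j}(X)$. For a guess $z=(z_1,z_2)\in[0,1]^2$ of $(f_1(X),f_2(X))$,
define two residuals and an augmented weighting estimate \cite{rrz}:
\begin{gather*}
\rho_1=\frac\theta\Gamma\{\eta(1-I)-Iz_1\},\qquad
\rho_2=\frac\theta\Gamma I(\ell-z_2),\\
\psi=(1-I)\{(1-\theta)_++\theta z_2\}+\frac\theta\eta Iz_1(\ell-z_2).
\end{gather*}
Let $\kappa=\theta e_t/\Gamma\in[1/\gamma,1]$ and $\Delta_a=f_a-z_a$. Then
$|\rho_b|\le1$. When $z$ is a function of $X$, direct computation gives
\begin{equation}\label{eq:moments}
\E[\rho_b\mid X]=\kappa\Delta_b,\qquad
\E[\psi\mid X]=(1-e_t)\{(1-\theta)_++\theta f_2\}-\frac\Gamma\eta\,\kappa\Delta_1\Delta_2.
\end{equation}

The bias is thus an inner product of the two errors. Cauchy--Schwarz bounds it by the
product of their sizes. We instead make the errors nearly orthogonal. Suppose that
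learner 1 is good, and train a copy of it on the labels $z_1+\gamma\rho_2$. If the inner
product were large and positive, $f_1$ would predict these labels better than $z_1$
does. By the regret bound, so would the copy. Algorithm 1 chooses $z$ to prevent this.

\head{Algorithm 1: Balancing on the first fold}
Run six copies, indexed by
\[
c=(a,b,\sigma)\in\{(1,1,+1),\ (2,2,+1),\ (1,2,\pm1),\ (2,1,\pm1)\}.
\]
Copy $c$ is an instance of learner $a$. It has a weight $W_c$, initially $1/3$. In round
$i=1,\dots,n$, let $g_c$ be its current prediction function.
\begin{enumerate}
\item For $b=1,2$, sum over the three copies with middle index $b$ to form
\[
\Phi_b(x,z)=\sum_{c=(a,b,\sigma)}W_c\,\sigma\,\{g_c(x)-z_a\}.
\]
\item Let $z^{(i)}(x)$ be the lexicographically first $z\in[0,1]^2$ such that, for $b=1,2$,
\begin{equation}\label{eq:fix}
\Phi_b(x,z)>0\ \Rightarrow\ z_b=1,\qquad \Phi_b(x,z)<0\ \Rightarrow\ z_b=0.
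\end{equation}
\item Compute $\rho_1,\rho_2$ on unit $i$ with $z=z^{(i)}(X_i)$. Give copy $c$ the pair
$(X_i,\ z_a+\sigma\gamma\rho_b)$, and multiply $W_c$ by
$1+\sigma\rho_b\{g_c(X_i)-z_a\}/(4\gamma)$.
\end{enumerate}

The solutions of \eqref{eq:fix} are the fixed points of $z\mapsto z+\Phi(x,z)$ clipped to
the unit square. They form a compact set, which is nonempty by Brouwer's theorem.

For a fresh unit, draw $i$ uniformly from $\{1,\dots,n\}$ and let $\psi_{t,j}$ be $\psi$
evaluated at $z^{(i)}(X)$. Set
\[
Z_j=\one\{Y\notin A_{T,j}(X)\}+\psi_{0,j}+\psi_{1,j}\quad(0<j<K),\qquad Z_0=0,\qquad Z_K=1.
\]
Then $|Z_j|\le1+\Gamma+\Gamma/\eta\le2\Gamma/\eta$. Let $\tilde R_j$ be the mean of $Z_j$
given the first fold and the seeds.

\begin{lemma}\label{lem:bias}
Under Assumptions~\ref{as:overlap} and~\ref{as:one}, with probability at least $1-1/n$,
\[
\max_j|\tilde R_j-R_j|\le\frac{4(D+26\gamma^2L)}n.
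\]
\end{lemma}

\subsection{From Balanced Weights to the Predictive Band}

The variables $Z_j$ are signed and need not be monotone in $j$, so the usual rank
argument does not apply. Selecting by their averages can introduce a bias of order
$n^{-1/2}$. We use the averages only to find two rules on opposite sides of a working
level $\alpha'$. Put
\[
\bar Z=3\Gamma/\eta,\qquad r=\bar Z\sqrt{2L/n}.
\]

\head{Algorithm 2: DR-CSA at working level $\alpha'$}
If $\alpha'\notin[2r,1-2r]$, return rule $0$. Otherwise proceed as follows.
\begin{enumerate}
\item Run Algorithm 1 for each $t$ and $0<j<K$.
\item Let $\hat R_u$ be the average of $Z_u$ over the second fold. Let $u_+$ and $u_-$ be
the smallest solutions of $\hat R_{u_\pm}=\alpha'\pm2r$. They exist because $\hat R$ is
continuous, with $\hat R_0=0$ and $\hat R_K=1$.
\item Start at $S=0$. For each unit of the third fold:
\begin{itemize}
\item if $S=0$, draw a new side $v\in\{+,-\}$ uniformly;
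\item draw a step $\xi\in\{\pm1\}$ with mean $v\,(Z_{u_v}-\alpha')/\bar Z$;
\item replace $S$ by $\max(S+\xi,0)$.
\end{itemize}
\item Return rule $\hat u=u_{-v}$, on the side opposite to the last one used.
\end{enumerate}

The walk escapes on each side with probability proportional to that side's distance
from $\alpha'$. Returning the opposite side makes the two deviations cancel.

\begin{lemma}\label{lem:walk}
Condition on the first two folds and the seeds. If
$\pm(\tilde R_{u_\pm}-\alpha')\in[r,3r]$ for both signs, then
$|\E\tilde R_{\hat u}-\alpha'|\le6re^{-L}$.
\end{lemma}

\subsection{Coverage and Length}

Define the \emph{price}
\[
\beta=\frac{4D+105\gamma^2L}n.
\]

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:overlap} and~\ref{as:one} hold.
\begin{enumerate}
\item[(1)] For every $\alpha'\in[2r,1-2r]$, DR-CSA satisfies
\[
|\E R_{\hat u}-\alpha'|\le\beta,\qquad
\bP\big(|R_{\hat u}-\alpha'|\le3r+\beta\big)\ge1-2/n.
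\]
\item[(2)] Take $\alpha'=\alpha-\beta$. In each of the tasks (a), (b) and (c), the coverage is
at least $1-\alpha$ for every $n$ and every $Q\in\cQ(P,\Gamma)$.
\item[(3)] Suppose also that $\alpha-\beta\in[2r,1-2r]$ and the path is nested. Then, in
tasks (a) and (b),
\[
1-\alpha\ \le\ \min_{Q\in\cQ(P,\Gamma)}\mathrm{coverage}\ \le\ 1-\alpha+2\beta+\E G_{\hat u}.
\]
\end{enumerate}
\end{theorem}

The algorithm in part (1) does not use $D$, so the bound holds for the smallest $D$ that
satisfies Assumption~\ref{as:one}. For $K\le n$, this is \eqref{eq:intro}. Part (2) is
double robustness in finite samples. The slope gap in part (3) is a property of the
supplied rules, and it would be present even if the propensity score were known.

Now suppose that the outcomes are bounded, and let $\len_u$ be the expected length of
the set reported by rule $u$.

\begin{corollary}\label{cor:len}
In the setting of part (2), let $\alpha-\beta\in[2r,1-2r]$. Suppose that there are
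$\len^*,\lambda,\lambda'\ge0$ with
\begin{equation}\label{eq:smooth}
\len_u\le\len^*+\lambda(\alpha-R_u)+\lambda'\{(R_u-\alpha)^2+1/n\}\quad\text{for all }u.
\end{equation}
Then $\E\,\len_{\hat u}\le\len^*+(2\lambda+13\lambda')\beta$.
\end{corollary}

Condition \eqref{eq:smooth} holds if length is a decreasing function of risk with
Lipschitz derivative, and consecutive risks differ by $O(n^{-1/2})$. In that case
$\len^*$ is the length of the oracle band with risk exactly $\alpha$.

\begin{corollary}\label{cor:classes}
Fix $\Gamma$ and $\eta$, and let $2\le K\le n$. Suppose that Assumption~\ref{as:overlap}
holds and that $e$ belongs to a known class $\cF$. With no assumption on the outcomes,
there are learners for which Theorem~\ref{thm:main} holds with $\beta$ of the following order.
\begin{center}\upshape
\begin{tabular}{ll}
\toprule
Class $\cF$ & Price $\beta$\\
\midrule
Any $M$ functions & $\log(Mn)/n$\\
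Pseudo-dimension $d\ge1$ (using $n$ auxiliary covariates) & $d\log(n)/n$\\
$s$-sparse logistic, covariates and coefficients in $[-1,1]^p$ & $s\log(pn)/n$\\
Sup-norm entropy $O(\epsilon^{-q})$, $0<q<2$ & $n^{-2/(2+q)}$\\
Sup-norm entropy $O(\epsilon^{-q})$, $q>2$ & $n^{-1/q}$\\
\bottomrule
\end{tabular}
\end{center}
The same rates hold for unrestricted $e$ if the functions $m_{t,j}$ lie in such classes.
If only one of two given models is right, and it is not known which, the larger of their
two prices suffices for validity.
\end{corollary}

The method also keeps the usual protection when both models are slightly wrong.

\begin{proposition}\label{prop:mis}
Let Assumption~\ref{as:overlap} hold. Suppose that, for all $t,j$ and $a=1,2$, learner $a$
has regret $D_a$ against a function within $L^2(P_X)$ distance $\chi_a$ of $f_a$. Put
$E_a^2=\chi_a^2+(D_a+L)/n$, and order $\{a,b\}=\{1,2\}$ so that $E_a\le E_b$. Then
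Theorem~\ref{thm:main}(1) holds with $\beta$ replaced by
\[
C(E_a^2+\chi_aE_b)\le2CE_1E_2,
\]
where $C$ depends only on $\Gamma$ and $\eta$.
\end{proposition}

\section{Optimality of the Price}

Exact marginal coverage alone is easy to obtain, by reporting the empty set with
probability $\alpha$ and everything otherwise. We therefore prove lower bounds on length.

Fix $\alpha\in(0,1/2)$, $\Gamma\ge1$ and $\eta\le1/3$. Put
\[
\mu=\frac{1+2\alpha}4,\qquad \bar m=\frac{2\mu}{1+\Gamma},\qquad \epsilon_0=\frac{1-2\alpha}4.
\]
The covariate vector has $s$ blocks of $M$ coordinates. One uniformly chosen block is
filled with independent fair signs, and the others are zero. Let $\cY=[0,1]$ and
$Y(0)=0$, so that the ITE is $Y(1)$. Given $X=x$ and $T=1$, the outcome is uniform on
$(0,1]$ with probability $m(x)$, and zero otherwise.

The law $P^0$ has $e\equiv1/2$ and $m\equiv\bar m$. For $k\in\{1,\dots,M\}^s$, write
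$x_k=\sum_{l=1}^sx_{l,k_l}\in\{\pm1\}$. Given $\epsilon_1,\epsilon_2\in(0,\epsilon_0]$, the
law $P^k$ has
\[
e(x)=\frac{1+\epsilon_1x_k}2,\qquad
m(x)=\bar m\Big(1-\frac{\epsilon_2x_k}{1+\epsilon_1x_k}\Big).
\]
This propensity score is an $s$-sparse logistic regression. Call a possibly randomized
set $\hat C(X)$ \emph{valid} if it covers the ITE with probability at least $1-\alpha$
for every $k$ and every $Q\in\cQ(P^k,\Gamma)$.

Under $\cQ(P^0,\Gamma)$, the largest possible density of $Y(1)$ on $(0,1]$ is $\mu$. An
oracle who knows $P^0$ therefore needs length $\len^*=1-\alpha/\mu$.

Call a method \emph{outcome-blind in its weights} if it has the following form. From the
covariates and treatments of $n$ preliminary units, it builds a feature map
$\phi:\cX\to\{0,1\}^n$. Its set at $x$ then depends only on $\phi$, on $\phi(x)$, and on
the triples $(\phi(X_i),T_i,Y_i)$ of $n$ further units. This includes split CSA and its
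balanced version \cite{yin}, with the score $y$ and any adjustment of the level. The
requirement is that $\hat e(x)$ and the balancing functions are fitted without outcomes
and take at most $n$ bits per unit.

\begin{theorem}\label{thm:lower}
Let $n\ge2$, $s\le n$ and $M\ge n^{16}$. The expected length of a valid set under $P^0$ is
at least
\[
\len^*+\alpha\epsilon_1\epsilon_2-12n^{-2}
\]
in each of the following cases.
\begin{enumerate}
\item[(1)] The method is arbitrary, uses $n$ units, and
$n(\epsilon_1+\epsilon_2)^2\le\frac s2\log M$.
\item[(2)] The method is outcome-blind in its weights, $s=1$, and
$n\epsilon_1^2\le\frac12\log M$.
\end{enumerate}
\end{theorem}

\head{The squared error is necessary}
In case (1), take $\epsilon_1^2=\epsilon_2^2=\min\{\epsilon_0^2,\,s\log M/(8n)\}$. For large
$n$, the excess length is at least of order $\min\{1,s\log M/n\}$. This holds although the
propensity score and the outcome law both lie in known lists of size $M^s+1$.

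DR-CSA attains this order. Under $P^0$, the path $[0,1],\{0\},\emptyset$ has
$\len_u=(1-R_u/\mu)_+$, which satisfies \eqref{eq:smooth}. Hence the first and third rows of
Corollary~\ref{cor:classes} are optimal up to constants when $M>n^{16}$ and $p\ge n^{17}$,
respectively, and the listed price is at most one. A class of size at most $2^d$ has
pseudo-dimension at most $d$. So the second row is optimal up to its logarithm when
$d$ lies between a large multiple of $\log n$ and $n$.

For the last two rows, take $s=1$. The propensity scores then form a class with entropy
zero at scales above $\epsilon_1$, and at most $\log(M+1)$ at smaller scales.
\begin{itemize}
\item For $q<2$, choose $\epsilon_1=\epsilon_2=n^{-1/(2+q)}$ and
$M=\lceil\exp(8\epsilon_1^{-q})\rceil$.
\item For $q>2$, choose $\epsilon_1=n^{-1/q}$, $\epsilon_2=\epsilon_0$ and $M=\lceil\exp(n)\rceil$.
\end{itemize}
For large $n$, the entropy is $O(\epsilon^{-q})$ and $\epsilon_1\epsilon_2$ has the listed
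order. These rows are thus optimal in the worst case over classes with the given entropy.

\head{Outcome-blind weights pay the square root}
In case (2), $\epsilon_2$ can stay at $\epsilon_0$. For $16\log n\le\log M\le n$ and large $n$,
the excess length is then at least of order $\sqrt{\log M/n}$. On the same problem, DR-CSA
has excess length $O(\log M/n)$.

\section{Practical Considerations of the Algorithms}

\head{Computation}
Algorithm 1 makes six learner updates per unit, arm and rule. Since $\Phi$ is affine in $z$,
condition \eqref{eq:fix} is solved by checking the nine faces of the square. The states of
the learners must be stored for use on the later folds. DR-CSA runs in polynomial time
whenever its learners do. The generic learners in Corollary~\ref{cor:classes} use nets and
need not be efficient.

\head{Randomization}
With high probability, both candidate rules have risk within $3r+\beta$ of the working
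level. The effect of the final random choice is therefore of order $\sqrt{L/n}+\beta$.

\head{Constants}
The constants are conservative, and the certified version returns the trivial set in small
samples. We claim optimality in $n$ and in model complexity, not in $\Gamma$ or $\eta$. We
report no experiments.

\section{Discussion}

We showed that a sensitivity analysis for the ITE can have finite-sample coverage without a
known propensity score. One good learner suffices, for either the treatment or the outcome.
The price is its average regret plus a term of order $\log n/n$, and in general no valid
method pays less.

Several questions remain. For an ITE predicted from covariates alone, we calibrate the
Bonferroni bound and do not claim that this bound is sharp. Our lower bounds need a large
list of candidate models, and particular smooth or low-dimensional classes may allow a
smaller price. Finally, it would be useful to replace the known bound $D$ by a quantity
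computed from the data.

\newpage
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\appendix
\section{Proofs of the Upper Bounds}

\begin{proof}[Proof of Lemma~\ref{lem:sharp}]
Fix $x$ and $t$, and write $B_j=B_{t,j}(x)$ and $m_j=m_{t,j}(x)$. The counterfactual law
gives probability at most $\Gamma m_j$ to the complement of $B_j$, and at least
$(1-m_j)/\Gamma$ to $B_j$. Its error probability is therefore at most $h(m_j)$. The two
lines that define $h$ differ by $(\Gamma-\Gamma^{-1})|m-1/(1+\Gamma)|$. Averaging gives
$\E_QN_j\le R_j-G_j$.

For a nested path, put $B_{K+1}=\emptyset$ and $m_{K+1}=1$. On $B_{j-1}\setminus B_j$, give
the counterfactual law the density
\[
\frac{h(m_j)-h(m_{j-1})}{m_j-m_{j-1}}
\]
with respect to $P_t(\cdot\mid x)$, ignoring null layers. This density lies in
$[1/\Gamma,\Gamma]$ and integrates to $h(1)-h(0)=1$. It gives probability $h(m_j)$ to the
complement of each $B_j$. Drawing the missing outcome from this law, given $(X,T)$,
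defines the required $Q$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bias}]
Fix $t$ and $j$. Let $\E_i$ denote expectation over unit $i$, given the seeds and the
earlier units. The function $z^{(i)}$ is fixed under $\E_i$. For sequences of functions
$w=(w^{(i)})$ and $w'=(w'^{(i)})$, write
\[
\langle w,w'\rangle=\frac1n\sum_i\int\kappa\,w^{(i)}w'^{(i)}\,dP_X,\qquad
\|w\|^2=\frac1n\sum_i\int(w^{(i)})^2\,dP_X.
\]
Then $\gamma\langle w,w\rangle\ge\|w\|^2$ and $|\langle w,w'\rangle|\le\|w\|\|w'\|$. Let
$\Delta_a^{(i)}=f_a-z_a^{(i)}$. By \eqref{eq:moments}, arm $t$ contributes
$-(\Gamma/\eta)\langle\Delta_1,\Delta_2\rangle$ to $\tilde R_j-R_j$. In the sums below, every
quantity is evaluated in round $i$ at $X_i$.

\emph{Step 1: no copy predicts its labels much better than $z$.}
For $c=(a,b,\sigma)$, put $U_c=g_c-z_a$. Since $|U_c|\le1+\gamma\le2\gamma$, each update
multiplies $W_c$ by a number in $[1/2,3/2]$. The total weight of the three copies with
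middle index $b$ starts at one. Its expected increment is
\[
\frac1{4\gamma}\E_i[\rho_b\Phi_b]=\frac1{4\gamma}\E_i[\kappa(f_b-z_b)\Phi_b]\le0,
\]
by \eqref{eq:moments}, \eqref{eq:fix} and $f_b\in[0,1]$. By Markov's inequality, both final
totals are at most $1/\delta$, except with probability $2\delta$. On this event
$\log(3W_c)\le L$ for every $c$. Using $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we get
\[
\sum_i\Big\{\frac{\sigma\rho_bU_c}{4\gamma}-\frac{U_c^2}{16\gamma^2}\Big\}\le L.
\]
Multiplying by $8\gamma^2$ yields
\begin{equation}\label{eq:step1}
\sum_i(2\sigma\gamma\rho_bU_c-U_c^2)\le8\gamma^2L.
\end{equation}

\emph{Step 2: neither does a function against which the learner has small regret.}
Suppose that learner $a$ has regret $D$ against $\bar f$. Put $w^{(i)}=\bar f-z_a^{(i)}$, and
$V_i=2\sigma\gamma\rho_bw-w^2$. The label of copy $c$ is $y=z_a+\sigma\gamma\rho_b$, so
\[
(g_c-y)^2-(\bar f-y)^2=V_i-(2\sigma\gamma\rho_bU_c-U_c^2).
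\]
The regret bound holds for all label sequences, and in particular for these adaptive ones.
With \eqref{eq:step1}, it gives $\sum_iV_i\le D+8\gamma^2L$, except with a further
probability $\delta$.

\emph{Step 3: passage to expectations.}
We have $|V_i|\le3\gamma|w|\le3\gamma$. Take $\nu=1/(18\gamma^2)$. The inequality
$e^{-x}\le1-x+x^2$ for $|x|\le1$ gives
\[
\E_ie^{-\nu V_i}\le\exp\Big(-\nu\E_iV_i+\frac\nu2\E_iw^2\Big).
\]
Thus $\exp\{\nu\sum_i(\E_iV_i-\frac12\E_iw^2-V_i)\}$ has expectation at most one. Except with
probability $\delta$, the sum in this exponent is at most $18\gamma^2L$. By
\eqref{eq:moments}, $n^{-1}\sum_i\E_iV_i=2\sigma\gamma\langle w,\Delta_b\rangle-\|w\|^2$.
Combining with Step 2, we obtain, for each copy $(a,b,\sigma)$ of learner $a$,
\begin{equation}\label{eq:key}
2\sigma\gamma\langle w,\Delta_b\rangle\le\tfrac32\|w\|^2+H,\qquad H=\frac{D+26\gamma^2L}n.
\end{equation}

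\emph{Step 4: accuracy and orthogonality.}
Let $a$ be the good learner and take $\bar f=f_a$, so that $w=\Delta_a$. The copy
$(a,a,+1)$ gives $2\|\Delta_a\|^2\le\frac32\|\Delta_a\|^2+H$, that is, $\|\Delta_a\|^2\le2H$.
The two copies with $b\ne a$ then give
\[
2\gamma|\langle\Delta_1,\Delta_2\rangle|\le4H.
\]
The bias from arm $t$ is at most $2H\Gamma/(\eta\gamma)\le2H$, and the two arms together
contribute at most $4H$.

The exceptional probability is at most $8\delta$ for each pair $(t,j)$. It is at most
$14\delta$ if \eqref{eq:key} is required for both learners. There are fewer than $2K$ pairs,
and $28K\delta<1/n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:walk}]
Continue the walk on an infinite stream of fresh units. On side $v$, the steps are
i.i.d.\ signs with mean $p_v=v(\tilde R_{u_v}-\alpha')/\bar Z>0$. An attempt starts when a
side is drawn, and ends when $S$ is next zero. By the gambler's ruin formula, an attempt on
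side $v$ never ends with probability
\[
\frac{1+p_v}2\Big(1-\frac{1-p_v}{1+p_v}\Big)=p_v.
\]
Attempts are independent, so there is almost surely a last one. Its side $v_\infty$ equals
$v$ with probability $p_v/(p_++p_-)$. Therefore
\[
\E\tilde R_{u_{-v_\infty}}-\alpha'=\frac{p_+(-\bar Zp_-)+p_-(\bar Zp_+)}{p_++p_-}=0.
\]

The side used at step $n$ differs from $v_\infty$ only if $S_i=0$ for some $i\ge n$. Since
$S_i\ge\xi_1+\dots+\xi_i$, this sum is then nonpositive. Put $p_*=r/\bar Z\le\min(p_+,p_-)$.
By Hoeffding's lemma,
\[
\exp\{-p_*(\xi_1+\dots+\xi_i)+ip_*^2/2\}
\]
is a supermartingale. Ville's inequality bounds the probability of a different side by
$\exp(-np_*^2/2)=e^{-L}$. The two possible values of $\tilde R_{\hat u}$ differ by at most $6r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given the first fold and the seeds, Hoeffding's inequality gives
$\max_j|\hat R_j-\tilde R_j|\le r$, except with probability $2Ke^{-L}\le1/n$. This bound
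and that of Lemma~\ref{lem:bias} extend to all $u$ by interpolation. Both hold on an event
of probability at least $1-2/n$ that does not depend on the third fold.

On that event, $\pm(\tilde R_{u_\pm}-\alpha')\in[r,3r]$. Hence
$|R_{\hat u}-\alpha'|\le3r+\beta$, and Lemma~\ref{lem:walk} applies. Since $r\le1/4$, we have
$6re^{-L}\le1/n$. Off the event, $|R_{\hat u}-\alpha'|\le2\Gamma$, because
$0\le R_u\le1+\Gamma$. Thus
\[
|\E R_{\hat u}-\alpha'|\le\frac{4D+104\gamma^2L+1+4\Gamma}n\le\beta.
\]
This proves (1).

For (2), rule $0$ is always valid. If the algorithm does not return it at the outset,
Lemma~\ref{lem:sharp} and the independence of the new unit bound the miscoverage by
$\E R_{\hat u}\le\alpha'+\beta=\alpha$.

For (3), the law of $\hat u$ depends on $Q$ only through $P$. Under the law that attains
equality in Lemma~\ref{lem:sharp}, the miscoverage is
$\E R_{\hat u}-\E G_{\hat u}\ge\alpha-2\beta-\E G_{\hat u}$.
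\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:len}]
We have $\alpha-\E R_{\hat u}\le2\beta$, $9r^2\le2\beta$ and $\beta\le1$. By
Theorem~\ref{thm:main}(1),
\[
\E(R_{\hat u}-\alpha)^2+\frac1n\le(3r+2\beta)^2+\frac{8\Gamma^2+1}n\le13\beta.
\]
Take expectations in \eqref{eq:smooth}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:classes}]
Clip the members of $\cF$ to $[\eta,1-\eta]$. The map from $e$ to $f_1$ is monotone and
$1/\eta$-Lipschitz. It does not increase cardinality or pseudo-dimension, and it preserves
the order of the entropy. It remains to bound the regret against a class of $[0,1]$-valued
functions.

The first row follows from the bound for exponential weights. Replacing a comparator $g$
by $f$ adds at most $2(1+\gamma)\sum_i|f-g|(X_i)$ to the regret. The third row follows by
using a sup-norm $1/n$-net, whose log-cardinality is $O(s\log(pn))$.

For the second row, we use two results of \cite{haussler}, under the usual measurability
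conditions. A class of pseudo-dimension $d$ has empirical $L^1$ covering numbers at most
$(C/\epsilon)^{2d}$. For a $[0,1]$-valued class with this covering bound, with probability
$1-\delta/2$, the mean of every member is at most three times its empirical mean plus
$C'(d\log n+L)/n$.

Run exponential weights on an empirical $1/n$-net built from the auxiliary covariates.
Apply the second result to the functions $|f-g|$, with $f$ the true target. The net element
$g$ nearest to $f$ then has $\E|f-g|=O((d\log n+L)/n)$. By Bernstein's inequality,
$\sum_i|f-g|(X_i)=O(d\log n+L)$, except with a further probability $\delta/2$.

For sup-norm entropy $O(\epsilon^{-q})$ and bounded labels, there are learners with
worst-case regret $O(n^{q/(2+q)})$ for $q<2$, and $O(n^{1-1/q})$ for $q>2$ \cite{rs,gg}. This
gives the last two rows. The same constructions apply to learner 2.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mis}]
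Let $\bar f_a$ be the comparator of learner $a$, and put $w_a=\bar f_a-z_a$. Then
$\|\Delta_a-w_a\|\le\chi_a$. With probability at least $1-1/n$, \eqref{eq:key} holds for all
copies, with $H_a=(D_a+26\gamma^2L)/n$. For each $a$, the copy $(a,a,+1)$ gives
\[
\tfrac12\|w_a\|^2\le2\gamma\chi_a\|w_a\|+H_a.
\]
Hence $\|w_a\|$ and $\|\Delta_a\|$ are $O(E_a)$. The copies with $b\ne a$ give
$|\langle w_a,\Delta_b\rangle|=O(E_a^2)$. Therefore
\[
|\langle\Delta_a,\Delta_b\rangle|\le|\langle w_a,\Delta_b\rangle|+\chi_a\|\Delta_b\|
=O(E_a^2+\chi_aE_b).
\]
Use this bound in place of Lemma~\ref{lem:bias} in the proof of Theorem~\ref{thm:main}.
\end{proof}

\section{Proof of the Lower Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: the coverage constraint.}
Under $P^k$, we have $0\le m(x)\le\bar m(1+2\epsilon_0)\le1/(1+\Gamma)$. So there is a
$Q^k\in\cQ(P^k,\Gamma)$ under which the missing outcome of a control has density
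$\Gamma m(x)$ on $(0,1]$, with its remaining mass at zero. Under $Q^k$, the density of
$Y(1)$ on $(0,1]$ given $X=x$ is
\[
m(x)\{e(x)+\Gamma(1-e(x))\}=\mu'+\mu''x_k\in[0,1].
\]
The constants $\mu'$ and $\mu''$ do not depend on $k$, and both have absolute value at most
one. Averaging over $x_k=\pm1$ and using $\Gamma\bar m\ge\mu$ gives
\[
\mu'=\mu+\frac{\Gamma\bar m\,\epsilon_1\epsilon_2}{1-\epsilon_1^2}\ge\mu(1+\epsilon_1\epsilon_2).
\]

Let $F(x)\in[0,1]$ be the length of $[0,1]\setminus\hat C(x)$, averaged over the
randomization of the method. It is a function of the data. Write $\bar F=\int F\,dP_X$, and
let $\E^k$ and $\E^0$ denote expectations over data from $P^k$ and $P^0$. Validity implies
\begin{equation}\label{eq:valid}
\mu'\E^k\bar F+\mu''\E^k\!\int x_kF\,dP_X\le\alpha\quad\text{for every }k.
\end{equation}
In both cases we will deduce that
\begin{equation}\label{eq:goal}
\mu'\E^0\bar F\le\alpha+3n^{-2}.
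\end{equation}
Since $1/4<\mu<1/2$ and $1/(1+x)\le1-x/2$ on $[0,1]$, this gives
$\E^0\bar F\le\alpha/\mu-\alpha\epsilon_1\epsilon_2+12n^{-2}$. The expected length is at least
$1-\E^0\bar F$, so the theorem follows.

\emph{Step 2: likelihood ratios.}
For one unit, $dP^k/dP^0=1+x_k\zeta(T,Y)$, where
\[
\zeta=\begin{cases}
-\epsilon_1,&T=0,\\
\epsilon_1-\epsilon_2,&T=1,\ Y>0,\\
\epsilon_1+\epsilon_2\bar m/(1-\bar m),&T=1,\ Y=0.
\end{cases}
\]
Since $\bar m\le1/2$, we have $|\zeta|\le\epsilon_1+\epsilon_2$. Under $P^0$, $X$ is independent
of $(T,Y)$. Also $\E X_k=0$ and $\E X_kX_{k'}=J/s$, where $J$ counts the blocks in which $k$
and $k'$ agree.

Let $\Lambda_k$ be the likelihood ratio of $n$ units. In case (1),
\[
\E^0\Lambda_k\Lambda_{k'}=\big(1+(J/s)\E^0\zeta^2\big)^n\le M^{J/2}.
\]
Let $\bar\Lambda$ be the average of $\Lambda_k$ over $k$. Let $\bar\Lambda_{l,i}$ be its average
over those $k$ with $k_l=i$. Since $(1+M^{-1/2})^s\le\exp(n^{-7})$,
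\begin{equation}\label{eq:lr}
\E^0|\bar\Lambda-1|\le\{\exp(n^{-7})-1\}^{1/2}\le n^{-2},\qquad
\E^0\bar\Lambda_{l,i}^2\le2\sqrt M.
\end{equation}

\emph{Step 3: case (1).}
Let $F_{l,i}$ be the mean of $X_{l,i}F(X)$ over a new $X$, given that block $l$ is the filled
one. Then $\int x_kF\,dP_X=s^{-1}\sum_lF_{l,k_l}$. Bessel's inequality gives
$\sum_iF_{l,i}^2\le1$. By Cauchy--Schwarz and \eqref{eq:lr}, the average over $k$ of
$\E^kF_{l,k_l}$ has absolute value
\[
\Big|\frac1M\sum_i\E^0[\bar\Lambda_{l,i}F_{l,i}]\Big|\le(2\sqrt M)^{1/2}M^{-1/2}\le n^{-2}.
\]
By \eqref{eq:lr} again, the average of $\E^k\bar F$ is within $n^{-2}$ of $\E^0\bar F$.
Averaging \eqref{eq:valid} over $k$ proves \eqref{eq:goal}.

\emph{Step 4: case (2).}
Now let $\Lambda_k$ be the likelihood ratio of the preliminary covariates and treatments.
Step 2 applies to it with $|\zeta|=\epsilon_1$. Hence $\E^0\Lambda_k^2\le\sqrt M$ and
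$\E^0|\bar\Lambda-1|\le n^{-2}$.

Condition on $\phi$, counting any randomness used to build it as part of the preliminary
data. Put $\nu_k=\E\big|\E[X_k\mid\phi(X)]\big|$. By Pinsker's inequality, $\nu_k^2$ is at most
twice the mutual information between $X_k$ and $\phi(X)$. The coordinates of $X$ are
independent, so these informations sum to at most the entropy of $\phi(X)$. Thus
$\sum_k\nu_k^2\le2n$.

The law of $(\phi(X),T,Y)$ under $P^k$ has density $1+\E[X_k\mid\phi(X)]\zeta$ with respect to
its law under $P^0$. The two laws of the $n$ calibration triples are therefore within
$n\nu_k$ in total variation. Also $|\int x_kF\,dP_X|\le\nu_k$, because $F$ depends on $x$ only
through $\phi(x)$. So \eqref{eq:valid} implies
\[
\mu'\E^0\big[\Lambda_k\,\E^0(\bar F\mid\phi)\big]\le\alpha+(n+1)\E^0[\Lambda_k\nu_k].
\]
Average over $k$. The left side becomes at least $\mu'\E^0\bar F-n^{-2}$. By Cauchy--Schwarz,
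the last term becomes at most
\[
(n+1)M^{1/4}(2n/M)^{1/2}\le2n^{-2}.
\]
This proves \eqref{eq:goal}.
\end{proof}

\end{document}
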